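# Runtime Analyses for Remembering and Forgetting in Fair Evolutionary Multi-Objective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fair parent selection mutates an individual that has produced the fewest offspring. Friedrich, Horoba, and Neumann showed that fairness in the decision space and fairness in the objective space each fail on a simple plateau function that the other one solves. Their decision space algorithm discards the offspring counter of a search point when the point leaves the population. We examine how far it can be improved by keeping such counters.

If all counters are kept, both plateau functions are solved in expected polynomial time, and the expected optimization time on an arbitrary function is $\mathcal O(\tau\nu^3)$. Here $\tau$ is the expected time that the best parent selection rule needs to find a new non-dominated objective vector from the worst population, and $\nu$ is the $L^5$-norm of the number of distinct accepted search points.

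We then prove lower bounds for fairness with at most $M$ counters outside the population, whichever counters are kept. For every $M\le 2^{n/3}$ we construct a bi-objective function on which these algorithms need $n^{\Omega(n)}$ steps with high probability, while $(M+1)n^{22}$ counters give an expected time of $(M+1)^2n^{\mathcal O(1)}$. On related functions with a Pareto set of linear size, removing $\omega(\log n)$ of $\Theta(n)$ counters turns polynomial into superpolynomial time.

## 1 Introduction

Simple multi-objective evolutionary algorithms store one search point for each non-dominated objective vector found so far. When many search points share an objective vector, the stored point performs a random walk on this plateau. Parent selection can then fail in two ways. If the other individuals are selected too often, their offspring keep replacing the walking individual, as observed by Friedrich, Hebbinghaus, and Neumann [5]. If they are selected too rarely, they miss their own improvements.

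Laumanns, Thiele, and Zitzler [9] proposed to count the offspring of each individual and to select an individual with the smallest count. Friedrich, Horoba, and Neumann [6, 7] adapted this notion of fairness to plateaus. Their algorithm Global FEMO$_{ds}$ attaches the counters to decision vectors, and Global FEMO$_{os}$ attaches them to objective vectors. Each variant suffers from one of the two failures. It is shown in [6] that, with high probability, Global FEMO$_{os}$ needs $2^{\Omega(n^{1/4})}$ steps on a function *PL* and Global FEMO$_{ds}$ needs $2^{\Omega(n^{1/2})}$ steps on a function *PLG*. In both cases the other variant is efficient. Covantes Osuna et al. [3] later obtained speed-ups and stagnation results for diversity-based parent selection on two benchmark functions.

Our starting point is a remark in Section 2 of [6]: Global FEMO$_{ds}$ loses the counter of a search point that is replaced, and treats the point as new when it returns. To the best of our knowledge, the effect of this design decision has not been analyzed. We prove the following results.

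- Without forgetting, the trade-off between the two failures disappears. The algorithm is efficient on every function on which it accepts polynomially many distinct points and on which some parent selection rule is efficient from every initial population. That rule may be tailored to the function (Theorem 1). Both *PL* and *PLG* are solved efficiently (Theorem 2).
- No fixed polynomial amount of memory can replace unlimited memory. For every $M\le 2^{n/3}$ there is a single function on which uniform selection, Global FEMO$_{os}$, and every way of managing $M$ additional counters need $n^{\Omega(n)}$ steps with high probability. A memory that is larger by a polynomial factor reduces the time to a polynomial in $M$ and $n$ (Theorems 3, 4, and 6).
- The memory threshold can be very sharp. For $\omega(\log n)\le\Delta\le n/32$ there is a function that is solved in polynomial time with a certain linear number of counters, while $\Delta$ fewer counters force $2^{(1-o(1))\Delta}$ steps with probability $1-o(1)$ (Theorem 5).

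The closest predecessor of our upper bound is the analysis of fair sampling as a graph search in [9]. There, a vertex remains available as a parent once it has been found, which is not the case on plateaus. Counters have also been used to steer a single walker in a graph. The exploration time is polynomial for counters on edges [2] and can be superpolynomial for counters on vertices [1]. In our setting the counters only decide which of several interfering walkers moves. Our proof uses the classical relation between energy and resistance [4] and applies it to differences of visit counts, which are also central in the study of self-repelling walks [10]. The lower bounds reuse the replacement effect of [5], as well as the path with gaps and the weighted ZeroMax function of [6].

Section 2 defines the algorithms. Section 3 proves the general upper bound. Section 4 introduces the function for the lower bounds, and Section 5 analyzes bounded memory on it. We close with some remarks.

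## 2 Algorithms

Let $\mathbb B=\{0,1\}$. We maximize functions $f\colon\mathbb B^n\to\mathbb R^m$. A point $x$ *weakly dominates* $y$ if $f(x)\ge f(y)$ in every component, and it *dominates* $y$ if also $f(x)\ne f(y)$. The points that are not dominated by any point form the *Pareto set* $\mathcal P_f$, and $\mathcal F_f=f(\mathcal P_f)$ is the *Pareto front*. We write $|x|_0$ and $|x|_1$ for the numbers of 0-bits and 1-bits of $x$.

A *population* $P$ is a non-empty set of points none of which weakly dominates another. It is *complete* if $f(P)=\mathcal F_f$. The *optimization time* $T$ is the number of steps until the population is complete.

---

**Algorithm 1** GLOBAL FEMO$_M$

1. Set $c(x):=0$ for all $x\in\mathbb B^n$. Choose $x\in\mathbb B^n$ uniformly at random and set $P:=\{x\}$.
2. Choose $x$ uniformly at random among the members of $P$ with minimal counter, and increase $c(x)$ by 1.
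3. Create $y$ by flipping each bit of $x$ independently with probability $1/n$.
4. If no member of $P$ dominates $y$, *accept* $y$: remove all members that $y$ weakly dominates and insert $y$.
5. Reset counters of points outside $P$ to 0 such that at most $M$ points outside $P$ keep a positive counter. Go to 2.

---

The counters to be reset in line 5 are chosen by a *forgetting rule*. This rule may be randomized and may depend on $f$ and on the whole history of the run. For $M=0$ we obtain Global FEMO$_{ds}$. By Global FEMO$_\infty$ we denote the algorithm that never resets a counter.

More generally, a *selection rule* is any way of choosing the parent in line 2, again with access to $f$, the history, and random bits. Global SEMO [8] chooses the parent uniformly from $P$. Global FEMO$_{os}$ has one counter for each objective vector, initially 0. It chooses uniformly among the members whose vector has a minimal counter and increases that counter.

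Let $q(x,y)$ be the probability that mutation turns $x$ into $y$. Then $q(x,y)=q(y,x)$, and $1/(en^h)\le q(x,y)\le n^{-h}$ if $x$ and $y$ have Hamming distance $h\ge1$. In particular, every selection rule has expected optimization time $n^{\mathcal O(n)}$ on every function. We write $\|X\|_p=\mathrm E[|X|^p]^{1/p}$.

## 3 Advantages of Remembering

In this section we bound the optimization time of Global FEMO$_\infty$ on arbitrary functions. For a population $P$, let $A(P)$ be the set of points that no member of $P$ dominates. Let

$$N(P):=\{y\in A(P)\mid f(y)\notin f(P)\}$$

be the set of those points in $A(P)$ that have a new objective vector. If $P$ is incomplete, then $N(P)\neq\emptyset$. A *route* for $P$ is a sequence $x_0,\dots,x_r$ of distinct points of $A(P)$ with $x_0\in P$ and $x_r\in N(P)$. Its *cost* is $\sum_{i=1}^r1/q(x_{i-1},x_i)$.

Let $V$ be the number of distinct points that belong to the population at some time up to $T$, and let $\nu:=\|V\|_5$.

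**Theorem 1.** *Consider Global FEMO$_\infty$ on an arbitrary function, and let $R,\tau\ge1$.*

*(a) If every incomplete population has a route of cost at most $R$, then $\mathrm E[T]\le45R\nu^2$.*

*(b) Suppose that for every incomplete population $P$ some selection rule, started from $P$, creates a point of $N(P)$ in an expected number of at most $\tau$ steps. Then $\mathrm E[T]\le45\tau\nu^3$.*

The assumption of (b) holds in particular if some selection rule has expected optimization time at most $\tau$ from every initial population.

*Proof.* A member is only removed in favor of a point that weakly dominates it. Hence $A(P)$ can only shrink during a run. For the same reason, a point of $N(P)$ has never been in the population, so its counter is 0.

We use the potential

$$X:=\mathcal E+2\sum_{x\in P}c(x),\qquad\text{where}\qquad \mathcal E:=\sum_{\{x,y\}\subseteq A(P)}q(x,y)\,\bigl(c(x)-c(y)\bigr)^2 .$$

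An index $t$ refers to the state after $t$ steps. Let $\mu_t$ be the smallest counter in $P_t$, and let $I_t$ be the indicator of the event that the next offspring lies in $N(P_t)$.

**Claim 1.1** *Given the first $t$ steps, the expectation of $X_{t+1}-X_t-2\mu_tI_t$ is at most 3.*

*Proof of Claim 1.1.* Fix the parent $x$ and write $A=A(P_t)$. Increasing $c(x)$ from $\mu_t$ to $\mu_t+1$ changes $X$ by

$$2+\sum_{y\in A\setminus\{x\}}q(x,y)\,\bigl(2(\mu_t-c(y))+1\bigr).\tag{1}$$

Now let $y$ be the offspring. If $y\notin A$ or $y=x$, nothing else changes. If $y\in A\setminus\{x\}$ and $y\notin N(P_t)$, then $y$ replaces the member with the same objective vector. By fairness this member has a counter of at least $\mu_t$, so the sum of the counters in the population changes by at most $c(y)-\mu_t$. If $y\in N(P_t)$, the sum changes by at most $c(y)=(c(y)-\mu_t)+\mu_t$. Shrinking $A$ does not increase $\mathcal E$.

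The expected change of $X$ caused by the offspring is therefore at most

$$2\sum_{y\in A\setminus\{x\}}q(x,y)\,(c(y)-\mu_t)+2\mu_t\Pr(I_t=1).$$

When we add this to (1), the terms containing $c(y)-\mu_t$ cancel. The claim follows from $\sum_yq(x,y)=1$. $\square$

So the energy $\mathcal E$ grows slowly, regardless of which individuals replace each other. On the other hand, a large minimal counter forces a large energy. Put $\rho:=R$ in case (a) and $\rho:=\tau V$ in case (b).

**Claim 1.2** *For all $t<T$ we have $\mu_t^2\le\rho\,\mathcal E_t$.*

*Proof of Claim 1.2.* In case (a), take a route $x_0,\dots,x_r$ of cost at most $R$. As $c(x_0)\ge\mu_t$ and $c(x_r)=0$, the Cauchy–Schwarz inequality gives

$$\mu_t^2\le\Bigl(\sum_{i=1}^r|c(x_{i-1})-c(x_i)|\Bigr)^2\le R\,\mathcal E_t.$$

In case (b), assume $\mu_t>0$ and write $A=A(P_t)$. Let $0=h_0<h_1<\dots<h_r=\mu_t$ be the values up to $\mu_t$ that $c$ takes on $A$. Then $r\le V$. For $1\le i\le r$, the set $U_i:=\{x\in A\mid c(x)\ge h_i\}$ contains $P_t$ and is disjoint from $N(P_t)$.

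Under any selection rule started from $P_t$, all parents lie in $U_i$ until an offspring in $A\setminus U_i$ is created. By assumption, some rule creates such an offspring in expected time at most $\tau$. Hence some $x\in U_i$ satisfies $\sum_{y\in A\setminus U_i}q(x,y)\ge1/\tau$.

For $x,y\in A$, the value $(c(x)-c(y))^2$ is at least the sum of $(h_i-h_{i-1})^2$ over all $i$ for which $U_i$ contains exactly one of $x$ and $y$. Therefore

$$\mathcal E_t\ge\frac1\tau\sum_{i=1}^r(h_i-h_{i-1})^2\ge\frac{\mu_t^2}{\tau V}.\qquad\square$$

We combine the two claims. Fix $t_0\in\mathbb N$ and let $\theta:=\min\{T,t_0\}$. Let $C:=1+\max_{t<\theta}\mu_t$, with $C:=1$ if $\theta=0$, and let $B:=\mathrm E[VC]$. Note that $1\le B<\infty$.

At time $\theta$ at most $V$ counters are positive, and each is at most $C$. Thus $\theta\le VC$. Every step with $I_t=1$ accepts a point for the first time, so $\sum_{t<\theta}\mu_tI_t\le VC$ as well. Since $X_0=0$, Claim 1.1 and the optional stopping theorem yield $\mathrm E[X_\sigma]\le5B$ for every stopping time $\sigma\le\theta$. Hence $X^*:=\max_{t\le\theta}X_t$ satisfies $\Pr(X^*\ge a)\le5B/a$ for all $a>0$, and

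$$\mathrm E\bigl[(X^*)^{3/4}\bigr]\le\int_0^\infty\tfrac34\,a^{-1/4}\min\{1,5B/a\}\,da=4\,(5B)^{3/4}.$$

By Claim 1.2 we have $C\le\sqrt\rho\,(1+\sqrt{X^*})$. Hölder's inequality gives

$$B\le\|V\sqrt\rho\|_3\,\bigl\|1+\sqrt{X^*}\bigr\|_{3/2}\le\|V\sqrt\rho\|_3\,\bigl(1+4^{2/3}\sqrt{5B}\bigr)\le3\sqrt{5B}\,\|V\sqrt\rho\|_3 .$$

Thus $\mathrm E[\theta]\le B\le45\|V\sqrt\rho\|_3^2$. The right-hand side equals $45R\|V\|_3^2$ in case (a) and $45\tau\|V\|_{9/2}^3$ in case (b). Letting $t_0\to\infty$ completes the proof. $\square$

The following observation helps to bound $V$. By induction, at most one member of the population has counter 0 at any time. A point that is accepted for the first time is therefore the next parent. Hence $V$ exceeds the number of distinct parents by at most 1.

We apply Theorem 1 to the two plateau functions of [6]. Let $p_i:=1^i0^{n-i}$.

- *PL* maps $p_1,\dots,p_{n-1}$ to $(n+1,0)$ and $p_n$ to $(n+2,0)$.
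- *PLG* is defined for $n$ divisible by 8. It maps $p_i$ to $(n+1,1)$ for $1\le i<3n/4$, and $p_{3n/4+2i}$ to $(n+2+i,0)$ for $0\le i\le n/8$.

Both functions map every other point $x$ to $(|x|_0,1)$. We call these other points *ordinary*.

**Theorem 2.** *The expected optimization time of Global FEMO$_\infty$ on PL and on PLG is $\mathcal O(n^4\log^2n)$.*

*Proof.* We show that every incomplete population $P$ has a route of cost at most $en^2$. All points that start with a 0-bit are ordinary. If $P$ has an ordinary member other than $0^n$, flipping its leftmost 1-bit gives a point of $N(P)$. If all members have second objective 0, flipping the first bit of a member gives a point of $N(P)$.

For *PL*, the remaining case is $p_0\in P$ and $p_n\notin P$, and we take the route $p_0,\dots,p_n$. For *PLG*, we take $p_0,p_1$ if $p_0\in P$. Otherwise $P$ contains some $p_i$ with $1\le i<3n/4$. If this is the only member, we take $p_i,\dots,p_{3n/4}$. If not, the other member is some $p_j$ with $3n/4\le j<n$, and we take $p_j,p_{j+2}$.

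The number of 1-bits of the ordinary member never increases. If it is $i\ge1$, then at least $\max\{i-1,1\}\ge i/2$ Hamming neighbors are ordinary and have fewer 1-bits. So the number of steps with an ordinary parent having $i$ 1-bits is stochastically dominated by a geometric variable with mean $2en/i$. The $L^5$-norm of this variable is $\mathcal O(n/i)$. There are at most $n+1$ further possible parents. Hence $\nu=\mathcal O(n\log n)$, and Theorem 1(a) applies. $\square$

## 4 A Plateau Behind a Clique

We now construct a function on which the counters cannot be dropped. A plateau with gaps is attached to a set of points that have many different objective vectors and keep replacing one another. The individual on the plateau only has time to cross the gaps if all other individuals are kept from reproducing.

From now on $n$ is sufficiently large, and all asymptotic statements are uniform in the other parameters and in the forgetting rule. Let $k\ge2$, let $\ell$ be a positive multiple of 4, and let $d\ge0$, where $8k+12\ell\le n/2$ and $d\le n/2$. We split a point as $x=u\circ v\circ w$, where $v$ has length $12\ell$ and $w$ has length $d$. For $1\le a\le2k$, let $u_a$ be the $u$-part whose 1-bits are exactly at the positions $4a-3,\dots,4a$. There are four kinds of points.

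- The *clique points* are $u_a\circ0^{12\ell}\circ w$ with $1\le a\le 2k$ and arbitrary $w$. Such a point has *color* $\lceil a/2\rceil$.
- The *tail points* are $s_j:=u_1\circ1^{12j}0^{12(\ell-j)}\circ0^d$ with $1\le j<\ell$. They have color 1.
- The *target* is $s_\ell:=u_1\circ1^{12\ell}\circ0^d$. It has color 0.
- All other points are *slope points* and have no color.

Let $z(x):=(n+1)|v|_1+|x|_1+\sum_{i=1}^n2^{-i}x_i$. The function *CT* (*Clique and Tail*) is defined by

$$CT(x):=\begin{cases}(i,\;k-i)&x\text{ has color }i,\\ \bigl(1+1/(2+z(x)),\;-1\bigr)&x\text{ is a slope point.}\end{cases}$$

The Pareto set consists of the colored points, so $|\mathcal P_{CT}|=k2^{d+1}+\ell$ and $|\mathcal F_{CT}|=k+1$. A colored offspring is always accepted and replaces the member of its color, if there is one.

Since $z$ is injective, the slope points are strictly ordered by dominance. A smaller value of $z$ is better, so $|v|_1$ never increases for the slope member of the population. Slope points are incomparable with the colors 0 and 1 and are dominated by all other colors. Hence a run that starts with a slope point always has either a slope member or a member of color at least 2. Once the latter exists, all slope points are rejected.

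We speak of *slope steps*, *clique steps*, and *tail steps* according to the parent. A clique step with parent part $u_a$ creates a clique point with a given part $u_b\ne u_a$ with probability

$$\gamma:=n^{-8}(1-1/n)^{n-d-8}\in[\,n^{-8}/e,\;n^{-8}\,].$$

**Lemma 1.** *Under every selection rule, the total number $S$ of slope steps is stochastically dominated by a sum of $n^2$ geometric variables with mean $en^4$.*

*Proof.* We show that every slope point $x$ is within Hamming distance 4 of a point that has color at least 2 or is a slope point with a smaller value of $\lfloor z\rfloor$. For $x=0^n$ we change the $u$-part to $u_3$. If $x\ne0^n$ and $|u|_1=0$, we flip any 1-bit. If $|u|_1>0$, we flip a 1-bit of $u$ such that the result is neither $u_1$ nor $u_2$. This only restricts the choice if $|u|_1=5$, and then at least three choices remain.

The value $\lfloor z\rfloor$ of the slope member never increases and lies in $\{0,\dots,n^2-1\}$. Each slope step leaves the current value for good with probability at least $1/(en^4)$. $\square$

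Let $M^*:=|\mathcal P_{CT}|-|\mathcal F_{CT}|$. The next theorem shows that this many counters suffice.

**Theorem 3.** *The expected optimization time of Global FEMO$_\infty$ on CT is $\mathcal O\bigl(n^{13}(|\mathcal P_{CT}|+n^6)^2\bigr)$. The same holds for Global FEMO$_{M^*}$ if it forgets exactly the slope points that leave the population.*

*Proof.* A population with a slope member has a route of cost at most $en^4$ by the proof of Lemma 1. Any other incomplete population consists of colored points and misses a color. Any two colored points are connected within the Pareto set by at most $2d$ one-bit flips, two 8-bit flips, and $\ell$ 12-bit flips. So we can take $R=\mathcal O(n^{13})$. Moreover $V\le|\mathcal P_{CT}|+S+1$ and $\|S\|_5=\mathcal O(n^6)$. Theorem 1(a) gives the first statement.

A slope point that leaves the population is dominated and never returns, so forgetting it does not alter the run. Every color that has appeared has a member in the population. Hence at most $M^*$ colored points outside the population have a positive counter. $\square$

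All lower bounds start from the same reduction. Let $L:=n^{10}$. A run is *typical* if it starts with a slope point with $|v|_1\le9\ell$ and if $S<L/2$. A *stay* is a maximal period during which the population contains the same tail point. An *overflow* is a step that selects a tail point which has already been selected $2L$ times in its current stay. Let $O_t$ be the event that the run is typical and that one of the first $t$ steps is an overflow, with the target not having been created in an earlier step.

**Lemma 2.** *For every selection rule and every $t\ge1$, the optimization time on CT satisfies*

$$\Pr(T\le t)\le e^{-\ell}+2t\,n^{-\ell/4}+\Pr(O_t).$$

*Proof.* The initial point is colored with probability at most $n2^{-n/2}$. It has $|v|_1>9\ell$ with probability at most $e^{-3\ell/2}$ by Chernoff bounds. By Lemma 1, $\Pr(S\ge L/2)=e^{-\Omega(n^4)}$. As $4\le\ell\le n/24$, the run is typical with probability at least $1-e^{-\ell}$.

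Fix an initial slope point with $|v|_1\le9\ell$. Stop the run after $t$ steps, when the target is created, or just before the first overflow, whichever comes first. Let $Z:=(2L-a)n^j$ if the population contains a tail point $s_j$ that has been selected $a$ times in its stay, and let $Z:=0$ if it contains no tail point. When the target is created, set $Z:=2Ln^\ell$ instead. Then $Z$ is non-negative and initially 0.

A step with parent $s_j$ uses up one selection and creates $s_i$, $i\neq j$, with probability at most $n^{-12|i-j|}$. The expected change of $Z$ is at most

$$-n^j+2L\sum_{i\ne j}n^{\,i-12|i-j|}\le n^j\bigl(-1+6Ln^{-11}\bigr)\le0 .$$

Every other parent has $|v|_1\le9\ell$ and creates $s_{3\ell/4+h}$, $h\ge1$, with probability at most $n^{-12h}$. In this case the expected change of $Z$ is at most

$$2Ln^{3\ell/4}\Bigl(1+\sum_{h\ge1}n^{-11h}\Bigr)\le4Ln^{3\ell/4}.$$

So the final value of $Z$ has expectation at most $4tLn^{3\ell/4}$. By Markov's inequality, the stopped run creates the target with probability at most $2tn^{-\ell/4}$. $\square$

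We first treat the two algorithms that have no counters for decision vectors.

**Theorem 4.** *If $\ell=\Omega(n)$, the optimization time of Global SEMO and of Global FEMO$_{os}$ on CT is $n^{\Omega(n)}$ with probability $1-2^{-\Omega(n)}$.*

*Proof.* Each clique step creates a clique point of color 1 with probability at least $\gamma$, and this ends the current stay. Except with probability $t(1-\gamma)^L=te^{-\Omega(n^2)}$, any $L$ successive clique steps within the first $t$ steps create such a point. Assume this. Then no stay contains $L$ clique steps before an overflow.

In a typical run of Global SEMO, the population has at least two members during a stay. Each step is thus a tail step with probability at most $1/2$. By Chernoff bounds, a stay beginning at a given time has $2L$ tail steps before it has $3L/2$ other steps with probability $e^{-\Omega(L)}$. If this does not happen, an overflow is preceded in its stay by at least $3L/2-S\ge L$ clique steps, which we have excluded.

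For Global FEMO$_{os}$, let $c_i$ be the counter of color $i$. At most $L$ clique steps are made before color 1 appears. From then on, color $i$ is only selected if $c_i\le c_1$. Hence $c_i\le c_1+L$ holds throughout for all $i\ge2$. Suppose that $O_t$ occurs. In the stay leading to the first overflow, $c_1$ grows by $2L$. At the overflow every member has a counter of at least $c_1\ge2L>S$. So there is no slope member, and there is a member of some color $i\ge2$. Its counter has grown by at least $L$ during the stay, which again is excluded.

In both cases $\Pr(O_t)\le te^{-\Omega(n^2)}$. The theorem follows from Lemma 2 with $t=\lfloor n^{\ell/8}\rfloor$. $\square$

## 5 Drawbacks of Forgetting

We turn to Global FEMO$_M$ with an arbitrary forgetting rule. An overflow requires that all members have large counters at the same time. Large counters take long to build up, so all clique members must then lie in a small set that was determined long before. We show that this is unlikely, no matter in which order the clique members are selected in the meantime.

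Suppose that before step $b$ no overflow has occurred, the target has not been created, and the population has a member of color at least 2. Then a *window* opens at step $b$. It closes when the target is created, just before an overflow, or just before its $(L+1)$-st clique step, whichever comes first.

Let $H$ be the set of clique points that have a positive counter when the window opens. The population has at most $k$ members at that time, so

$$|H|\le M+k.$$

The window is *frozen* if it contains $L$ clique steps and all clique members lie in $H$ when it closes.

**Lemma 3.** *If every window is frozen with probability at most $\beta$, given the history before it opens, then $\Pr(O_t)\le t\beta$.*

*Proof.* Suppose that $O_t$ occurs and consider the first overflow. Counters of members are not reset, so the selected tail point has a counter of at least $2L$. By fairness, so has every member. As $S<L/2$, there is no slope member. Hence there is a member of color at least 2, and it has been selected at least $2L$ times.

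A window therefore opens at the $L$-th last clique step before the overflow. It contains $L$ clique steps and closes just before the overflow. At that time every clique point outside $H$ has a counter of at most $L$. So this window is frozen. A union bound over its first step proves the lemma. $\square$

A step in a window is a *jump* if the offspring is colored and its $v$-part differs from that of the parent. Each step is a jump with probability at most $2\sum_{h\ge1}n^{-12h}\le3n^{-12}$. A jump inserts one point and removes at most one. Apart from jumps, the population changes within a window only when a clique point creates a clique point. We state the next lemma with some slack, because we also need it under a conditioned measure.

**Lemma 4.** *Suppose that each step of a window is a jump with probability at most $6n^{-12}$, given the preceding steps. Then the number $J$ of jumps in the window satisfies $\Pr(J\ge j)\le n^{-j}$ for all integers $j\ge0$.*

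*Proof.* Let $j\ge1$. Within a window, a new stay can only begin with a jump. Up to and including the $j$-th jump, the window thus has at most $L$ clique steps and at most $2Lj$ tail steps. If $J\ge j$, then $j$ of the first $3Lj$ steps are jumps. This has probability at most

$$\binom{3Lj}{j}(6n^{-12})^j\le(18e\,n^{-2})^j\le n^{-j}.\qquad\square$$

We first consider $d=0$. Then $M^*=k+\ell-1$, and by Theorem 3 this number of counters gives a polynomial expected optimization time. The next theorem shows that almost all of them are needed.

**Theorem 5.** *Let $\Delta$ be an integer with $\Delta=\omega(\log n)$ and $\Delta\le n/32$. Let $k=\lfloor n/32\rfloor$, $\ell=4\lceil\Delta/\log_2n\rceil$, $d=0$, and $M=M^*-\Delta$. For every forgetting rule, the optimization time of Global FEMO$_M$ on CT is at least $2^{(1-o(1))\Delta}$ with probability $1-2^{-\Omega(\Delta/\log n)}$.*

*Proof.* Fix a window and the history before it. There are $2k$ clique points, two of each of the colors $1,\dots,k$. At least $k-M=\Delta-\ell+1$ of them lie outside $H$.

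A clique point creates each other clique point with probability exactly $\gamma$, and itself with a larger probability. We may therefore generate the clique steps of the window as follows. In advance, we sample $L$ independent *draws*. Each draw equals each clique point with probability $\gamma$ and is empty otherwise. If the $i$-th draw is a point, this point is the offspring of the $i$-th clique step. If the draw is empty and the parent is $x$, the offspring is $y$ with probability

$$\frac{q(x,y)-\gamma\cdot\mathbf 1[y\text{ is a clique point}]}{1-2k\gamma}.$$

After an empty draw, no clique point other than the parent can be created. Conditioned on all draws, each step is a jump with probability at most $6n^{-12}$, so Lemma 4 applies.

Let $Y$ be the number of colors whose last drawn point exists and lies outside $H$. In a frozen window all draws are used, and each of these $Y$ points is inserted and later removed. Only a jump can remove it. Hence $J\ge Y$, and the window is frozen with probability at most $\mathrm E[n^{-Y}]$.

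Except with probability $k(1-\gamma)^L=e^{-\Omega(n^2)}$, all $k$ colors are drawn. Condition on a sequence of drawn colors with this property. The last drawn points of the different colors are then independent, and each is uniform on the two clique points of its color. A color with $h=0$, $1$, or $2$ clique points outside $H$ contributes the factor $1$, $(1+1/n)/2$, or $1/n$, respectively, to the expectation of $n^{-Y}$. In each case the factor is at most $((1+1/n)/2)^h$. So the window is frozen with probability at most

$$\Bigl(\frac{1+1/n}{2}\Bigr)^{\Delta-\ell+1}+e^{-\Omega(n^2)}=\mathcal O(2^{\ell-\Delta}).$$

Since $n^{-\ell/4}\le2^{-\Delta}$, Lemmas 2 and 3 give $\Pr(T\le2^{\Delta-2\ell})=\mathcal O(2^{-\ell})$. As $\ell=\Theta(\Delta/\log n)$, the theorem follows. $\square$

To defeat larger memories we use the part $w$, which does not affect the objective vector of a clique point. These bits change so quickly that a clique member is at an almost uniformly random position whenever it replaces another member.

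**Theorem 6.** *Let $0\le M\le2^{n/3}$. Let $k=\lfloor n/32\rfloor$, $\ell=4\lfloor n/192\rfloor$, and $d=\lceil\log_2((M+1)n^{21})\rceil$. Then $|\mathcal P_{CT}|\le(M+1)n^{22}$. For every forgetting rule, the optimization time of Global FEMO$_M$ on CT is $n^{\Omega(n)}$ with probability $1-2^{-\Omega(n)}$.*

*Proof.* We have $|\mathcal P_{CT}|\le4k(M+1)n^{21}+\ell\le(M+1)n^{22}$. Fix a window and the history before it, and let $H'\subseteq\mathbb B^d$ be the set of $w$-parts of the points in $H$.

Consider the random walk $W_0,W_1,\dots$ on $\mathbb B^d$ that flips each bit independently with probability $1/n$ in every move. Call $w\in\mathbb B^d$ *close* if the walk with $W_0=w$ visits $H'$ at one of the times $0,\dots,L$ with probability greater than $n^{-5}$.

**Claim 6.1** *For every starting point and every $i\ge n^2$, the point $W_i$ is close with probability at most $4n^{-5}$.*

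*Proof of Claim 6.1.* The walk is symmetric, so $\sum_w\Pr(W_j\in H'\mid W_0=w)=|H'|$ for every $j$. Hence the number of close points is at most

$$n^5(L+1)|H'|\le2n^{15}(M+k)\le2n^{-5}\,2^d .$$

For $i\ge n^2$, the point $W_i$ takes any given value with probability at most $\bigl((1+(1-2/n)^i)/2\bigr)^d\le2\cdot2^{-d}$. $\square$

Call a clique step *neutral* if it leaves $u\circ v$ unchanged, and a *switch* if it creates a clique point with another $u$-part. These events have the probabilities $q_0=(1-1/n)^{n-d}\ge1/4$ and $q_1=(2k-1)\gamma\le n^{-7}/8$, and they are independent of the mutation of $w$. In a neutral step the offspring replaces its parent, so the $w$-part of this member makes one move of the walk.

We divide the lives of the clique members into *segments*. A segment follows one member through its neutral steps. It ends when the member is the parent in a switch, or when it is replaced in a switch or a jump. Replacement by an identical point counts as replacement here. A segment begins in each of the following cases:

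- for each clique member when the window opens;
- for a clique point created by a jump;
- for the offspring of a switch, and also for the parent of the switch unless the offspring replaces it.

In the last case, the new segments are the *successors* of the parent's previous segment.

When a segment begins with $w$-part $W_0$, we sample its future in advance. We sample a walk $W_0,W_1,\dots$ and an independent number $G$ with

$$\Pr(G=i)=(1-\pi)^i\pi\quad(i\ge0),\qquad\text{where }\pi:=\frac{q_1}{q_0+q_1}\le n^{-7}.$$

Each time the member is selected, we decide with probability $q_0+q_1$ that the step is neutral or a switch. The first $G$ such steps are neutral and lead to $W_1,\dots,W_G$. The next one is a switch whose offspring has $w$-part $W_{G+1}$. All other random choices are made when they are needed. This yields the correct distribution of the run, since parent selection and forgetting depend only on steps that have been executed.

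Call a segment *lucky* if at least one of the following holds:

1. $W_G$ or $W_{G+1}$ is close.
2. $W_0$ is not close, but one of $W_0,\dots,W_L$ lies in $H'$.

**Claim 6.2** *With probability at least $1-2n^{-k/8}-e^{-\Omega(n^3)}$, the window has fewer than $k/8$ jumps and fewer than $k/8$ lucky segments.*

*Proof of Claim 6.2.* By Lemma 4, $\Pr(J\ge k/8)\le n^{-k/8}$. The number of switches is stochastically dominated by a binomial variable with mean $Lq_1\le n^3/8$, so it exceeds $n^3/4$ with probability $e^{-\Omega(n^3)}$. If neither event occurs, there are at most $k+k/8+n^3/2\le n^3$ segments.

Number the segments in the order in which they are sampled. Condition on everything sampled before a given segment, which determines its starting point. By Claim 6.1 and the definition of closeness, the segment is lucky with probability at most

$$\Pr(G<n^2)+2\cdot4n^{-5}+n^{-5}\le10n^{-5}.$$

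With $j=\lceil k/8\rceil$, the probability that at least $j$ of the first $n^3$ segments are lucky is at most $\binom{n^3}{j}(10n^{-5})^j\le n^{-k/8}$. $\square$

For each of the colors $1,\dots,k$, each clique step is a switch with an offspring of this color with probability at least $\gamma$. So the probability that the window has $L$ clique steps and one of these colors is never created by a switch is at most $k(1-\gamma)^L=e^{-\Omega(n^2)}$. We exclude this event and assume the conclusion of Claim 6.2.

Suppose that the window is frozen. When it closes, each of the colors $2,\dots,k$ has a member in $H$. We call the current segments of these members *final*. No final segment began at the opening of the window, because each color has been created by a switch since then. Fewer than $k/8$ of them began with a jump. So at least $k-1-k/8\ge k/4$ final segments are successors of other segments.

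The walk of each of these segments has reached $H'$ within at most $L$ moves. If its starting point is not close, the segment is lucky by condition 2. If its starting point is close, its predecessor is lucky by condition 1, since the starting point is the predecessor's $W_G$ or $W_{G+1}$. Every segment has at most two successors, and final segments have none. Hence there are at least $k/8$ lucky segments, a contradiction.

The window is therefore frozen with probability at most $2n^{-k/8}+e^{-\Omega(n^2)}$. Lemmas 2 and 3 give

$$\Pr(T\le t)\le e^{-\ell}+t\bigl(2n^{-\ell/4}+2n^{-k/8}+e^{-\Omega(n^2)}\bigr).$$

For $t=\lfloor n^{n/300}\rfloor$ this is $2^{-\Omega(n)}$. $\square$

Theorems 3, 4, and 6 apply to the same function. For every constant $a\in\mathbb N$ they provide a function that is solved in expected polynomial time with $\mathcal O(n^{a+22})$ counters. On this function all three algorithms studied in [6], and Global FEMO$_{n^a}$ with any forgetting rule, need $n^{\Omega(n)}$ steps with high probability. Up to the constant in the exponent, this is the largest possible order.

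Theorem 6 also limits improvements of Theorem 1. During its first $M$ steps, Global FEMO$_\infty$ coincides with an instance of Global FEMO$_M$. For $M=\lfloor2^{n/3}\rfloor$ it therefore needs more than $M$ steps on the function of Theorem 6 with high probability, although $R=\mathcal O(n^{13})$ and $\nu=\mathcal O(Mn^{22})$. Hence the factor $\nu^2$ in Theorem 1(a) cannot be replaced by $\nu^{1-\varepsilon}n^{\mathcal O(1)}$ for any constant $\varepsilon>0$.

## 6 Conclusions

The two fairness mechanisms of Friedrich, Horoba, and Neumann fail on small plateaus for opposite reasons. We have shown that both failures are avoided if the counters of replaced search points are kept. The resulting algorithm can only be inefficient if the number of distinct points it accepts has a superpolynomial $L^5$-norm, or if there is a population from which every selection rule is inefficient. This improvement requires memory. No polynomial bound on the number of stored counters preserves the efficiency on all of our functions, and on some of them nearly the whole Pareto set has to be remembered.

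Two questions remain open. The best exponent of $\nu$ in Theorem 1(a) lies between 1 and 2, and we have not determined it. Moreover, our lower bounds concern algorithms that either keep a counter exactly or reset it to 0. It would be interesting to know whether counters that are shared by several search points, for example through hashing, give a similar guarantee with less memory.

## References

[1] A. K. Akash, S. P. Fekete, S. K. Lee, A. López-Ortiz, D. Maftuleac, and J. McLurkin. Lower bounds for graph exploration using local policies. *Journal of Graph Algorithms and Applications*, 21(3):371–387, 2017.

[2] C. Cooper, D. Ilcinkas, R. Klasing, and A. Kosowski. Derandomizing random walks in undirected graphs using locally fair exploration strategies. *Distributed Computing*, 24(2):91–99, 2011.

[3] E. Covantes Osuna, W. Gao, F. Neumann, and D. Sudholt. Design and analysis of diversity-based parent selection schemes for speeding up evolutionary multi-objective optimisation. *Theoretical Computer Science*, 832:123–142, 2020.

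[4] P. G. Doyle and J. L. Snell. *Random Walks and Electric Networks*. Mathematical Association of America, 1984.

[5] T. Friedrich, N. Hebbinghaus, and F. Neumann. Plateaus can be harder in multi-objective optimization. In *Proc. of CEC '07*, pages 2622–2629. IEEE Press, 2007.

[6] T. Friedrich, C. Horoba, and F. Neumann. Runtime analyses for using fairness in evolutionary multi-objective optimization. Technical Report CI-251/08, Technische Universität Dortmund, 2008.

[7] T. Friedrich, C. Horoba, and F. Neumann. Illustration of fairness in evolutionary multi-objective optimization. *Theoretical Computer Science*, 412(17):1546–1556, 2011.

[8] O. Giel. Expected runtimes of a simple multi-objective evolutionary algorithm. In *Proc. of CEC '03*, pages 1918–1925. IEEE Press, 2003.

[9] M. Laumanns, L. Thiele, and E. Zitzler. Running time analysis of multiobjective evolutionary algorithms on pseudo-Boolean functions. *IEEE Transactions on Evolutionary Computation*, 8(2):170–182, 2004.

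[10] B. Tóth. The "true" self-avoiding walk with bond repulsion on $\mathbb Z$: limit theorems. *Annals of Probability*, 23(4):1523–1556, 1995.
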